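# Two-Stage Stochastic Variational Inequalities: the minimax sampling error of the ERM-solution procedure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Pong and Wets proved that sample average approximations of their expected residual minimization (ERM) formulation of a two-stage stochastic variational inequality converge, but gave no rate. We determine the worst-case rate, up to universal constants, for every sample size $\nu$ and every compact convex set $K$ containing the feasible sets of both stages. The rate is a chaining functional $\Gamma_\nu(K)$ built from *squared* distances. The upper bound needs only continuity of the second-stage mapping. The first-stage mapping is either known exactly or sampled with uniformly $C^{1,1}$ noise, whose size then multiplies the bound. A matching lower bound, on instances that need not be monotone, applies to every procedure using the same sample. With an exact first stage, global minimizers of the sample average approximation are therefore minimax optimal. We evaluate $\Gamma_\nu$ for balls, simplices and boxes. For some boxes it is polynomially smaller than the bounds obtained from Lipschitz continuity.

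**Keywords:** stochastic variational inequalities, expected residual minimization, sample average approximation, generic chaining, minimax rate.

**AMS Classification:** 90C33, 90C15, 60G15

## 1 Introduction

Each scenario in a sampled two-stage equilibrium model brings a full copy of the second-stage variables. It therefore matters how many scenarios are needed, and which features of the model determine that number. We answer both questions, in the worst-case sense, for the ERM-solution procedure of Chen, Pong and Wets [4].

The underlying problem asks for $x\in\mathbb R^n$ and a measurable $\xi\mapsto u_\xi\in\mathbb R^n$ with

$$-\bar G(x)\in N_D(x),\qquad -F(\xi,u_\xi)\in N_{C_\xi}(u_\xi)\ \ P\text{-a.s.},\qquad\text{where }\bar G(x)=\mathbb E[G(\xi,x)].$$

Fix $\alpha,\lambda>0$ and a symmetric positive definite matrix $B$. We write $\|\cdot\|$ for the Euclidean norm, $x\cdot y=\langle x,By\rangle$ and $|x|=(x\cdot x)^{1/2}$. Distances, diameters and gradients refer to $|\cdot|$. Put

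$$\theta(x)=\max_{v\in D}\ \langle x-v,\bar G(x)\rangle-\tfrac\alpha2\|x-v\|^2,\qquad r(\xi,u)=\max_{v\in C_\xi}\ \langle u-v,F(\xi,u)\rangle-\tfrac\alpha2\|u-v\|^2 .$$

The ERM formulation [4, (15)] is

$$\min_{x\in D}\ \varphi(x):=\theta(x)+\lambda\mathbb E[\psi(\xi,x)],\qquad \psi(\xi,x):=\min_{u\in C_\xi}\ r(\xi,u)+\tfrac12|u-x|^2. \tag{1}$$

For iid $\xi^1,\dots,\xi^\nu$, its sample average approximation (SAA) is

$$\min_{x\in D}\ \varphi^\nu(x):=\theta^\nu(x)+\frac\lambda\nu\sum_{i=1}^\nu\psi(\xi^i,x), \tag{2}$$

where $\theta^\nu$ is $\theta$ with $\bar G$ replaced by $\nu^{-1}\sum_iG(\xi^i,\cdot)$.

Theorem 4.2 of [4] takes $G=F$, with $F$ continuously differentiable and suitably bounded, and with all $C_\xi$ inside one compact convex set. It states that, almost surely, $\varphi^\nu\to\varphi$ uniformly on a compact set containing the minimizers, and that cluster points of solutions of (2) solve (1).

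Let $K$ be a compact convex set of diameter $\Delta>0$ containing $D$ and every $C_\xi$. Put $m=\lfloor\log_2\nu\rfloor$, $w_k=(2^k/\nu)^{1/2}$, $N_0=1$ and $N_k=2^{2^k}$ for $k\ge1$. Define

$$\Gamma_\nu(K)=\inf_{T_0,\dots,T_m}\ \sup_{x\in K}\ \sum_{k=0}^m w_k\operatorname{dist}(x,T_k)^2, \tag{3}$$

where $T_k$ ranges over nonempty subsets of $K$ with at most $N_k$ points. Throughout, $c$ and $C$ denote positive universal constants, and $\asymp$ means equality up to such constants. We prove two results.

- If $F(\xi,\cdot)$ is continuous and the first-stage noise is smooth with constant $L$ (Assumption 3.1), then $\mathbb E\sup_D|\varphi^\nu-\varphi|\le C(\lambda+L)\Gamma_\nu(K)$. Here $L=0$ when $\bar G$ is known exactly. This is Theorem 4.4.
- For every $K$ and $\nu$, there are models with $G\equiv0$ and polynomial $F$ on which every procedure based on $\nu$ observations has worst-case expected suboptimality at least $c\lambda\Gamma_\nu(K)$. This is Theorem 5.3.

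Problem (1) is nonconvex in general. For nonconvex Lipschitz integrands, covering arguments give errors of order $\sqrt{n/\nu}$ up to logarithms [15, Chapter 5]. The sharpest general estimates we know replace $n$ by geometric quantities; see Oliveira and Thompson [11], and Bugg and Aswani [1] for budget constraints. Applied to $\psi$, chaining of this type leads to (3) with $\operatorname{dist}(x,T_k)^2$ replaced by the larger quantity $\Delta\operatorname{dist}(x,T_k)$. Example 2.3 shows that the loss can be a power of $\nu$.

Other results rest on additional structure. Chen, Shapiro and Sun [5] obtain exponential convergence for two-stage generalized equations under regularity conditions, and [10] uses VC-type conditions. Dimension-free bounds are available for convex problems under strong convexity or regularization [9, 14], while [2, 7] study the dimension dependence of unregularized convex SAA. To our knowledge, bounds that match for every feasible geometry were not known for (1).

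The functional (3) is a truncated version of the square of Talagrand's $\gamma_{4,2}$ [16]. Our upper bound combines generic chaining with the dual Sudakov inequality [12]. Its new step is to chain through *penalized* second-stage problems, which exploits the fact that $x$ and $u$ lie in the same set. The lower bound uses separated trees, as in the theory of majorizing measures, and builds them by van Handel's interpolation and contraction method [17]. Attaching independent random bits to separated points is familiar from [7, 14].

We evaluate (3) in §2 and record the properties of the formulation in §3. The upper bound is proved in §4 and its optimality in §5.

## 2 The error functional: Examples

Since $T_0$ is a single point,

$$\Gamma_\nu(K)\ge w_0\Delta^2/4. \tag{4}$$

Let $e_k$ be the infimum of $\sup_{x\in K}\operatorname{dist}(x,T_k)$ over the sets $T_k$ allowed in (3). Then

$$\max_{k\le m}w_ke_k^2\ \le\ \Gamma_\nu(K)\ \le\ \sum_{k\le m}w_ke_k^2. \tag{5}$$

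Thus accuracy $\varepsilon$ is governed by coverings of $K$ at scale $\sqrt\varepsilon$.

**2.1 Example** Dimension alone. *One always has $\Gamma_\nu(K)\le C\Delta^2\min\{1,\sqrt{n/\nu}\}$. This order is attained when $K$ is a ball.*

**Detail.** Volume comparison gives $e_k\le3\Delta N_k^{-1/n}$ in general, and $e_k\ge\frac\Delta2N_k^{-1/n}$ for a ball. Apply (5), taking $2^k\asymp\min\{n,\nu\}$ for the lower bound. □

**2.2 Example** Route flows. *Let $B=I$, $n\ge2$ and $K=\{x\ge0:\sum_jx_j\le d\}$. Then $\Gamma_\nu(K)\asymp d^2\min\{1,\sqrt{\log n/\nu}\}$.*

**Detail.** We use Maurey's argument. Given $x\in K$, average $s$ independent random vertices with mean $x$. The mean square error is at most $d^2/s$, and there are at most $(n+1)^s$ such averages. Hence $e_k^2\le Cd^2\min\{1,2^{-k}\log n\}$. The $n+1$ vertices are at mutual distance at least $d$, so $e_k\ge d/2$ whenever $N_k\le n$. Now use (5). □

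**2.3 Example** Arc capacities. *Let $B=I$ and $K=\prod_{j\le n}[0,c_j]$ with $c_1\ge\dots\ge c_n>0$. Then*

$$\Gamma_\nu(K)\asymp\sum_{j=1}^nc_j^2\sqrt{\min\{j,\nu\}/\nu}.$$

**Detail.** For $k\ge1$ put $M=2^{k-1}$. Use $\lfloor M/j\rfloor$ equally spaced midpoints in coordinate $j\le M$, and one point in each other coordinate. This grid has at most $M^M/M!\le N_k$ points. Hence $e_k^2\le\sum_jc_j^2\min\{1,2^{1-k}j\}^2$, which also holds for $k=0$. The upper bound follows from (5).

For the lower bound, set $c_j=0$ for $j>n$ and let $x$ be a uniformly random vertex. For a fixed point $y$, the events $|x_j-y_j|\ge c_j/2$ are independent and have probability at least $1/2$. By Hoeffding's inequality, fewer than a quarter of them occur in the block $2^l<j\le2^{l+1}$ with probability at most $\exp(-2^l/8)$. When $l\ge k+4$, the union of these failures over $y\in T_k$ has probability below $1/2$. Summing over blocks gives

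$$\mathbb E\operatorname{dist}(x,T_k)^2\ge\sum_{l\ge k+4}2^{l-5}c_{2^{l+1}}^2\ge2^{-6}\sum_{j>2^{k+5}}c_j^2. \tag{6}$$

Multiply by $w_k$ and sum over $k$. The terms $j\le32$ are covered by (4).

For instance, if $c_j=j^{-4/5}$, then $\Delta\asymp1$ and $\Gamma_\nu(K)\asymp\nu^{-1/2}$ for every $n$. In contrast, (6) with $k=m$ shows that the functional with unsquared distances is at least $c\nu^{-3/10}$ when $n\ge64\nu$. The resulting dimension-free sample size improves from at least order $\varepsilon^{-10/3}$ to order $\varepsilon^{-2}$. □

## 3 The Expected Residual Minimization formulation

The sampling noise of the first stage enters through

$$f(\xi,x,v)=\langle x-v,\,G(\xi,x)-\bar G(x)\rangle .$$

**3.1 Assumption**

*(i) The sets $D$ and $C_\xi$ are nonempty, closed, convex subsets of $K$, and $\xi\mapsto C_\xi$ is measurable.*

*(ii) $F$ and $G$ are measurable in $\xi$ and continuous in their second argument. Moreover, $G$ is integrable in $\xi$ and $\bar G$ is continuous.*

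*(iii) There is $L\ge0$ such that, for every $\xi$, the function $f(\xi,\cdot,\cdot)$ is differentiable near $K\times K$, and on $K\times K$ its gradient is $L$-Lipschitz and bounded by $L\Delta$.*

Condition (iii) holds with $L=0$ when $G$ does not depend on $\xi$. This covers the use of the exact $\theta$ in the computational model [4, (34)]. It also holds, for some $L$, when $G(\xi,\cdot)$ is a polynomial of bounded degree with bounded coefficients. No bound, derivative or monotonicity is required of $F$.

**3.2 Lemma** *Under Assumption 3.1, $\psi(\xi,x)$ is measurable in $\xi$ and $\Delta$-Lipschitz in $x\in K$. On $K$ and $K\times K$, respectively,*

$$0\le\psi\le\Delta^2/2,\qquad|f|\le L\Delta^2 .$$

*Problems (1) and (2) have solutions, and for $x\in D$,*

$$|\theta^\nu(x)-\theta(x)|\le\max_{v\in K}\Big|\frac1\nu\sum_if(\xi^i,x,v)\Big|. \tag{7}$$

**Proof.** The function $r(\xi,\cdot)$ is continuous and nonnegative on $C_\xi$. It vanishes at a solution of the second-stage variational inequality, and one exists because $C_\xi$ is compact and convex [6, Corollary 2.2.5]. This gives the bounds on $\psi$. Measurability follows from [13, Theorem 14.37]. Each function $x\mapsto\frac12|u-x|^2$ with $u\in K$ is $\Delta$-Lipschitz on $K$, hence so is $\psi(\xi,\cdot)$.

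The bound on $f$ follows from $f(\xi,x,x)=0$ and the gradient bound. Both objectives are continuous on the compact set $D$. Finally, (7) follows by comparing the two maxima term by term. □

The next lemma shows that regularized gap functions can be prescribed almost freely. It will be used in §5.

**3.3 Lemma** *(Prescribed residuals) Let $y_0\in K$, and let $\chi$ be continuous on $K$ with $0\le\chi(u)\le\frac12|u-y_0|^2$. Then there is a continuous $F:K\to\mathbb R^n$ whose regularized gap function on $K$ is $\chi$.*

**Proof.** For $u\in K\setminus\{y_0\}$ and $t\ge0$, put

$$H(u,t)=\max_{v\in K}\ t\langle u-v,u-y_0\rangle-\tfrac\alpha2\|u-v\|^2 .$$

This function is jointly continuous and convex in $t$, and $H(u,0)=0$. Testing $v=u-s(u-y_0)$ gives

$$H(u,t)\ge(ts-\alpha s^2/2)\|u-y_0\|^2\qquad(0\le s\le1).$$

So $H(u,\cdot)$ is positive for $t>0$, and by convexity it increases strictly to infinity. The equation $H(u,t)=\chi(u)$ therefore has a unique solution $t(u)$. Taking $s=1$ shows that $t(u)\le(\alpha+\|B\|)/2$. Boundedness and uniqueness make $t(\cdot)$ continuous. Take $F(u)=t(u)(u-y_0)$ and $F(y_0)=0$. □

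## 4 Convergence analysis

For $s\in\mathbb R^\nu$ put $\|s\|_\nu=(\nu^{-1}\sum_is_i^2)^{1/2}$. Let $\epsilon_1,\dots,\epsilon_\nu$ be independent uniform signs. We use three published facts.

- *Symmetrization* [8, Lemma 6.3]. The expected uniform deviation of an iid sample mean from its expectation is at most twice the expected supremum of $|\nu^{-1}\sum_i\epsilon_is_i|$, where $s_i$ is the value of the integrand at the $i$th observation.
- *McDiarmid's inequality* [3, Theorem 6.2]. If changing one of $\nu$ independent variables changes $Z$ by at most $b/\nu$, then $Z\le\mathbb EZ+b\sqrt{t/(2\nu)}$ with probability at least $1-e^{-t}$.
- *The dual Sudakov inequality* [12], [8, §3.3]. Let $q$ be a seminorm on a finite-dimensional Euclidean space, and suppose $\mathbb Eq(\omega)\le M$ for a standard Gaussian vector $\omega$. For each $k\ge0$, the unit ball contains a set of at most $\exp(C2^k)$ points that approximates every point of the ball within $M2^{-k/2}$ in $q$.

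The first lemma is the usual chaining estimate. We state it for approximants that need not be values of the function being approximated.

**4.1 Lemma** *Let $s,p_0,\dots,p_m$ map a set $Y$ into $\mathbb R^\nu$, and suppose $p_k$ takes at most $\exp(c_02^k)$ values. Then, with $C'$ depending only on $c_0$,*

$$\mathbb E\sup_{y\in Y}\Big|\frac1\nu\sum_i\epsilon_is_i(y)\Big|\le C'\sup_{y\in Y}\Big[w_0\|s(y)\|_\nu+\sum_{k=0}^mw_k\|s(y)-p_k(y)\|_\nu\Big].$$

**Proof.** Put $p_{-1}=0$. Let $W$ be the largest value of $|\nu^{-1}\sum_i\epsilon_id_i|/(w_k\|d\|_\nu)$ over $0\le k\le m$ and the nonzero values $d$ of $p_k-p_{k-1}$. Hoeffding's inequality and a union bound give

$$\operatorname{Prob}(W>t)\le\sum_{k\ge0}2\exp\big((2c_0-t^2/2)2^k\big).$$

Hence $\mathbb EW$ is bounded in terms of $c_0$. Telescoping yields

$$\Big|\frac1\nu\sum_i\epsilon_is_i(y)\Big|\le\|s(y)-p_m(y)\|_\nu+W\sum_{k=0}^mw_k\|p_k(y)-p_{k-1}(y)\|_\nu .$$

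Conclude with the triangle inequality, using $w_k=\sqrt2\,w_{k-1}$ and $w_m>1/\sqrt2$. □

For the next two lemmas, fix sets $T_k$ for which the supremum in (3) is at most $2\Gamma_\nu(K)$. Let $\pi_kx$ be a nearest point of $T_k$ to $x$, and put $\delta_k(x)=|x-\pi_kx|$. Let $\bar\delta_k(x)$ be the smallest of the numbers $\Delta2^{-j}$, $0\le j\le k$, that is at least $\delta_k(x)$. Then $\bar\delta_k\le2\delta_k+\Delta2^{-k}$, so (4) gives

$$\sum_{k=0}^mw_k\bar\delta_k(x)^2\le C\Gamma_\nu(K)\qquad(x\in K). \tag{8}$$

**4.2 Lemma** *(Second stage) Under Assumption 3.1,*

$$\mathbb E\sup_{x\in K}\Big|\frac1\nu\sum_i\psi(\xi^i,x)-\mathbb E[\psi(\xi,x)]\Big|\le C\Gamma_\nu(K).$$

**Proof.** Place the origin at the single point of $T_0$. This is harmless because we only use the form of $\psi$ in (1).

*Step 1: encoding $x$.* Let $q(z)$ be the maximum of

$$2^{-j/2}\,|z\cdot(y-y')|\,/\,|y-y'|$$

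over $1\le j\le m$ and distinct $y\in T_j$, $y'\in T_{j-1}$. Put $q=0$ if there are no such pairs. Level $j$ contributes at most $2^{2^{j+1}}$ pairs, so a Gaussian tail bound and a union bound give $\mathbb Eq(\omega)\le C$.

By the dual Sudakov inequality, the unit ball contains a set $Z_k$ with $\log|Z_k|\le C2^k$ and mesh $2^{-k/2}$ in $q$. Given $x\in K$, write $x-\pi_kx=\bar\delta_k(x)z$ with $|z|\le1$. Choose $\tilde z\in Z_k$ with $q(z-\tilde z)\le2^{-k/2}$, and set $x_k=\pi_kx+\bar\delta_k(x)\tilde z$. Then

$$|x-x_k|\le2\bar\delta_k(x),\qquad q(x-x_k)\le2^{-k/2}\bar\delta_k(x). \tag{9}$$

As $x$ varies, the pair $(x_k,\bar\delta_k(x))$ takes at most $N_k(k+1)|Z_k|\le\exp(C2^k)$ values.

*Step 2: testing against $u\in K$.* Decompose

$$u=(u-\pi_ku)+\sum_{j=1}^k(\pi_ju-\pi_{j-1}u).$$

Apply the first bound in (9) to the first term. Apply the second bound to the other terms, using $|\pi_ju-\pi_{j-1}u|\le\delta_j(u)+\delta_{j-1}(u)$. This gives

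$$|u\cdot(x-x_k)|\le\bar\delta_k(x)\,a_k(u),\qquad a_k(u):=3\sum_{j=0}^k2^{(j-k)/2}\delta_j(u). \tag{10}$$

Since $w_k^{1/2}a_k(u)=3\sum_{j\le k}2^{(j-k)/4}w_j^{1/2}\delta_j(u)$, Young's convolution inequality yields

$$\sum_{k=0}^mw_ka_k(u)^2\le C\sum_{j=0}^mw_j\delta_j(u)^2\le C\Gamma_\nu(K). \tag{11}$$

*Step 3: penalized second-stage problems.* Condition on the sample. Put $\ell_i(u)=r(\xi^i,u)+\frac12|u|^2$ and

$$h_i(x):=\tfrac12|x|^2-\psi(\xi^i,x)=\max_{u\in C_{\xi^i}}\ u\cdot x-\ell_i(u).$$

Let $u_i(x)$ attain this maximum, and note that $|h_i|\le\Delta^2/2$ on $K$. Define

$$p_k(x)_i=\max_{u\in C_{\xi^i}}\ u\cdot x_k-\ell_i(u)-\bar\delta_k(x)a_k(u).$$

By Step 1, $p_k$ takes at most $\exp(C2^k)$ values. By (10), the maximand is at most $u\cdot x-\ell_i(u)$ for every $u$. Evaluating it at $u_i(x)$ gives a bound in the other direction, so

$$0\le h_i(x)-p_k(x)_i\le2\bar\delta_k(x)\,a_k(u_i(x)).$$

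The point $u_i(x)$ does not depend on $k$, which is the purpose of the penalty. The Cauchy–Schwarz inequality, (8) and (11) now give

$$\sum_kw_k\|h(x)-p_k(x)\|_\nu\le2\Big(\sum_kw_k\bar\delta_k(x)^2\Big)^{1/2}\Big(\frac1\nu\sum_i\sum_kw_ka_k(u_i(x))^2\Big)^{1/2}\le C\Gamma_\nu(K).$$

The deterministic term $\frac12|x|^2$ cancels in the deviation to be estimated. Symmetrization, Lemma 4.1 and (4) finish the proof. □

**4.3 Lemma** *(First stage) Under Assumption 3.1,*

$$\mathbb E\sup_{x,v\in K}\Big|\frac1\nu\sum_if(\xi^i,x,v)\Big|\le CL\Gamma_\nu(K).$$

**Proof.** Condition on the sample and write $f_i=f(\xi^i,\cdot,\cdot)$. For $y=(x,v)$, put $y_k=(\pi_kx,\pi_kv)$ and $d_k=\bar\delta_k(x)+\bar\delta_k(v)$. Then $y-y_k=d_kz$ with $|z|\le1$.

For each of the at most $N_k^2$ values of $y_k$, the seminorm $z\mapsto\|(\nabla f_i(y_k)\cdot z)_i\|_\nu$ has Gaussian mean at most $L\Delta$. The dual Sudakov inequality lets us approximate $z$ within $L\Delta2^{-k/2}$ in this seminorm by a point $\tilde z$ from a set of size $\exp(C2^k)$. Put

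$$p_k(y)_i=f_i(y_k)+d_k\nabla f_i(y_k)\cdot\tilde z .$$

This map takes at most $\exp(C2^k)$ values. Taylor's formula on the convex set $K\times K$ gives

$$\|(f_i(y))_i-p_k(y)\|_\nu\le\tfrac12Ld_k^2+L\Delta2^{-k/2}d_k\le Ld_k^2+L\Delta^22^{-k}.$$

By (4) and (8), the sum of these bounds with weights $w_k$ is at most $CL\Gamma_\nu(K)$. Since $f$ has mean zero and $|f|\le L\Delta^2$, symmetrization and Lemma 4.1 apply. □

**4.4 Theorem** *(Convergence theorem) Suppose Assumption 3.1 holds, and put $E_\nu=\sup_{x\in D}|\varphi^\nu(x)-\varphi(x)|$. For every $\nu\ge1$,*

$$\mathbb E[E_\nu]\le C(\lambda+L)\,\Gamma_\nu(K).$$

*For every $t>0$, with probability at least $1-e^{-t}$,*

$$E_\nu\le C(\lambda+L)\Big(\Gamma_\nu(K)+\Delta^2\sqrt{t/\nu}\Big).$$

*Every global minimizer $x^\nu$ of (2) satisfies $\varphi(x^\nu)-\min_D\varphi\le2E_\nu$. Almost surely, $E_\nu\to0$ and every cluster point of $\{x^\nu\}$ solves (1).*

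**Proof.** Let $Z$ be the supremum in Lemma 4.3 plus $\lambda$ times the supremum in Lemma 4.2. By (7), $E_\nu\le Z$, and the two lemmas bound $\mathbb EZ$. By Lemma 3.2, replacing one observation changes $Z$ by at most $(2L+\lambda)\Delta^2/\nu$. McDiarmid's inequality gives the second estimate.

If $x^*$ solves (1), then

$$\varphi(x^\nu)\le\varphi^\nu(x^\nu)+E_\nu\le\varphi^\nu(x^*)+E_\nu\le\varphi(x^*)+2E_\nu .$$

Finally, take $t=2\log\nu$ and use Example 2.1 and the Borel–Cantelli lemma to obtain $E_\nu\to0$ almost surely. Continuity of $\varphi$ gives the last assertion. □

**4.5 Remark** *We assume less than [4, Theorem 4.2] about the second stage and more about the first. The additional conditions can be relaxed as follows.*

*(a) Suppose $D$ is unbounded and the hypotheses of [4] hold. By [4, Lemma 4.1], the minimizers lie in a compact set $\bar D$. For $x\in\bar D$, the maximizers defining $\theta(x)$ and $\theta^\nu(x)$ also lie in a fixed bounded set. Let $K$ contain both sets and every $C_\xi$. If Assumption 3.1(iii) holds for this $K$, the same proof applies with the supremum taken over $\bar D$.*

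*(b) Lemma 4.2 does not use Assumption 3.1(iii). If $f(\xi,\cdot,\cdot)$ is only $\kappa(\xi)$-Lipschitz with $\mathbb E\kappa^2<\infty$, take $p_k(y)_i=f_i(y_k)$ in Lemma 4.3. The first-stage term is then bounded by $C(\mathbb E\kappa^2)^{1/2}$ times the version of (3) with unsquared distances. We claim no improvement for that term under Lipschitz continuity alone.*

## 5 Optimality of the sample average approximation

We first show that a large value of $\Gamma_\nu(K)$ forces $K$ to contain a well-separated tree. We then turn that tree into a family of ERM problems. Put $M_k=2^{2^{k+6}}$.

**5.1 Definition** *(Trees) An $(m+1)$-tree is a single point of $K$, called its leaf, and has value $0$. For $k=m,\dots,0$, a $k$-tree is one of the following:*

*(i) a $(k+1)$-tree, with the same leaves and value;*

*(ii) a split of index $k$ and separation $a>0$. This is a family of $M_k$ many $(k+1)$-trees whose leaf sets have diameter at most $a/4$ and mutual distances at least $a$. Its leaves are all the leaves of its members. Its value is $w_ka^2$ plus the smallest value of a member.*

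Let $V^*$ be the supremum of the values of $0$-trees. It is finite because every separation is at most $\Delta$.

**5.2 Lemma** *$\Gamma_\nu(K)\le CV^*$.*

**Proof.** A diameter of $K$ contains $M_0$ equally spaced points, and these form a split of index $0$. Hence

$$w_0\Delta^2\le CV^*. \tag{12}$$

Put $t_k=w_k/16$ for $0\le k\le m+1$. For a tree $Y$, let $\operatorname{rad}(x,Y)$ be the largest distance from $x$ to a leaf. Define

$$V_k(x)=\sup\{\operatorname{val}(Y)-t_k\operatorname{rad}(x,Y)^2:\ Y\text{ a }k\text{-tree}\}.$$

Then $V^*\ge V_0(x)\ge\dots\ge V_{m+1}(x)=0$. For $k\le m$, define $\sigma_k(x)>0$ by

$$t_k\sigma_k(x)^2=V_k(x)-V_{k+1}(x)+t_k\Delta^24^{-k}.$$

Telescoping and (12) give

$$\sum_{k=0}^mw_k\sigma_k(x)^2\le CV^*. \tag{13}$$

*Claim.* Suppose $E\subset K$ has diameter at most $R$ and $\sigma_k\le\sigma$ on $E$. Then $E$ can be partitioned into at most $M_k$ sets of diameter at most $R/2+40\sigma$.

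To prove this, choose for each $x\in E$ a $(k+1)$-tree $Y_x$ with

$$\operatorname{val}(Y_x)-t_{k+1}\operatorname{rad}(x,Y_x)^2\ge V_{k+1}(x)-t_k\Delta^24^{-k}. \tag{14}$$

Since $Y_x$ is also a $k$-tree, $V_k(x)\ge\operatorname{val}(Y_x)-t_k\operatorname{rad}(x,Y_x)^2$. Combining this with (14) gives $(\sqrt2-1)\operatorname{rad}(x,Y_x)^2\le\sigma_k(x)^2$. Thus $\operatorname{rad}(x,Y_x)\le2\sigma$.

Suppose that $E$ contains $M_k$ points at mutual distances at least $R/4+20\sigma$. Their trees have leaf sets of diameter at most $4\sigma$, at mutual distances at least $a:=R/4+16\sigma$. They therefore form a split of index $k$. Let $x$ be the point whose tree has the smallest value. Testing $V_k(x)$ with this split and using (14), we get

$$V_k(x)\ge w_ka^2+V_{k+1}(x)-t_k\Delta^24^{-k}-t_k(R+2\sigma)^2 .$$

So $w_ka^2\le t_k(\sigma^2+(R+2\sigma)^2)$, which implies $a\le(R+3\sigma)/4$. This contradicts the definition of $a$. A maximal $(R/4+20\sigma)$-separated subset of $E$ thus has fewer than $M_k$ points, and the claim follows.

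We now build partitions $\mathcal A_0,\dots,\mathcal A_m$ of $K$, starting from $\mathcal A_{-1}=\{K\}$. Divide each cell of $\mathcal A_{k-1}$ into the set where $\sigma_k>\Delta$ and the sets where

$$\Delta2^{-j-1}<\sigma_k\le\Delta2^{-j},\qquad0\le j\le k .$$

These sets cover the cell because $\sigma_k\ge\Delta2^{-k}$. Keep the first set, and apply the claim to each of the others with $\sigma=\Delta2^{-j}$. The resulting partition satisfies

$$|\mathcal A_k|\le\prod_{j\le k}(j+2)M_j\le N_{k+8}.$$

If $R_k(x)$ is the diameter of the cell containing $x$, then

$$R_k(x)\le\tfrac12R_{k-1}(x)+80\sigma_k(x),\qquad R_{-1}=\Delta .$$

Iterating gives

$$w_k^{1/2}R_k(x)\le w_k^{1/2}2^{-k-1}\Delta+80\sum_{j\le k}2^{-3(k-j)/4}w_j^{1/2}\sigma_j(x).$$

By Young's inequality, (12) and (13), $\sum_kw_kR_k(x)^2\le CV^*$.

Let $T_{k+8}$ contain one point from each cell of $\mathcal A_k$, and let $T_0,\dots,T_7$ be single points. Since $w_{k+8}=16w_k$, these sets and (12) give $\Gamma_\nu(K)\le CV^*$. □

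A *procedure* is a measurable, possibly randomized, rule that returns a point $\hat x\in D$ from $\xi^1,\dots,\xi^\nu$. It may use all the data of the model except $P$.

**5.3 Theorem** *(Lower bound) Fix $K$, $B$, $\alpha$, $\lambda$ and $\nu$. Let $D=C_\xi=K$ and $G\equiv0$. There are a finite scenario set $\Xi$, polynomial mappings $F(\xi,\cdot)$ and a finite family $\mathcal P$ of distributions on $\Xi$ such that every procedure satisfies*

$$\max_{P\in\mathcal P}\ \mathbb E\big[\varphi(\hat x)-\min_D\varphi\big]\ge c\lambda\,\Gamma_\nu(K).$$

**Proof.** Fix a $0$-tree of value $V\ge V^*/2>0$, and let $Y$ be its set of leaves. A *node* $\tau$ is a subtree occurring as a member of a split. Write $k_\tau$ and $a_\tau$ for the index and separation of that split.

The nodes containing a leaf $y$ form its path $\mathcal N(y)$. Along a path the indices increase strictly, and the separations decrease by a factor of at least $4$. Every path satisfies $\sum_{\tau\in\mathcal N(y)}w_{k_\tau}a_\tau^2\ge V$. Descending from the root and truncating when the running sum reaches $V$, we obtain numbers $b_\tau\in[0,a_\tau^2]$ such that

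$$\sum_{\tau\in\mathcal N(y)}w_{k_\tau}b_\tau=V\qquad\text{for every }y\in Y. \tag{15}$$

*Step 1: the scenarios.* A scenario $\xi$ assigns a sign $\xi_\tau$ to every node. Put

$$g_\xi(y)=-\frac1{40}\sum_{\tau\in\mathcal N(y)}b_\tau\xi_\tau,\qquad\tilde g_\xi=g_\xi-\min_Yg_\xi .$$

If the paths of $y\ne y'$ part at a split of separation $a$, then

$$|g_\xi(y)-g_\xi(y')|\le\frac2{40}\cdot\frac{16}{15}a^2\le\frac1{16}|y-y'|^2. \tag{16}$$

The function $\chi_\xi(u)=\min_{y\in Y}\{\tilde g_\xi(y)+\frac12|u-y|^2\}$ satisfies the hypotheses of Lemma 3.3, with $y_0$ a minimizer of $g_\xi$. Choose a continuous $F(\xi,\cdot)$ with $r(\xi,\cdot)=\chi_\xi$. Since $K$ contains the midpoint of $x\in K$ and $y\in Y$,

$$\psi(\xi,x)=\min_{y\in Y}\ \tilde g_\xi(y)+\tfrac14|x-y|^2 .$$

Let $y(x)$ be a nearest leaf to $x$, with ties broken in a fixed order. Then $|x-y|\ge\frac12|y-y(x)|$ for every leaf $y$. Hence (16) gives

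$$\psi(\xi,x)\ge\tilde g_\xi(y(x))\quad(x\in K),\qquad\psi(\xi,y)\le\tilde g_\xi(y)\quad(y\in Y). \tag{17}$$

*Step 2: the distributions.* Let $\zeta$ assign a bit $\zeta_\tau\in\{0,1\}$ to every node. Under $P_\zeta$, the signs $\xi_\tau$ are independent with means $w_{k_\tau}\zeta_\tau$. This is possible because $w_k\le1$ for $k\le m$. Put

$$S(y)=\sum_{\tau\in\mathcal N(y)}w_{k_\tau}b_\tau\zeta_\tau\in[0,V].$$

Then $\mathbb E[g_\xi(y)]=-S(y)/40$. As $\theta=0$ on $D$, (17) yields

$$\varphi(x)-\min_D\varphi\ge\frac\lambda{40}\Big(\max_YS-S(y(x))\Big). \tag{18}$$

Now draw the $\zeta_\tau$ independently, with $\operatorname{Prob}(\zeta_\tau=1)=M_{k_\tau}^{-1/2}$.

*Step 3: a good path exists.* Descend from the root, always choosing a member with $\zeta_\tau=1$. At a split of index $k$, no such member exists with probability at most $\exp(-\sqrt{M_k})$. Each index is met at most once, so the descent fails with probability below $1/100$. By (15),

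$$\mathbb E\max_YS\ge0.99\,V. \tag{19}$$

*Step 4: no procedure finds it.* Let $\rho_\tau$ be the conditional probability that $\zeta_\tau=1$ given the sample. Write $k=k_\tau$ and $p=M_k^{-1/2}$. By independence across nodes,

$$\rho_\tau=\frac{p\Lambda}{1-p+p\Lambda},\qquad\Lambda=\prod_{i=1}^\nu(1+w_k\xi^i_\tau).$$

Let $\mathbb E_0$ denote expectation under uniform signs. The observed signs at $\tau$ have density $1-p+p\Lambda$ with respect to that law. Moreover,

$$\mathbb E_0\Lambda^8\le(\cosh8w_k)^\nu\le\exp(32\cdot2^k)\le M_k .$$

Since $(1-p)^{-7}\le2$, it follows that

$$\mathbb E\rho_\tau^8=\mathbb E_0\frac{(p\Lambda)^8}{(1-p+p\Lambda)^7}\le2p^8M_k=2M_k^{-3}.$$

There are at most $\prod_{j\le k}M_j\le M_k^2$ nodes of index $k$. Therefore

$$\mathbb E\max_\tau\rho_\tau\le\Big(2\sum_{k\ge0}M_k^{-1}\Big)^{1/8}\le2^{-62/8}<0.01 .$$

Conditioning on the sample and on any internal randomization, and using (15), we obtain

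$$\mathbb ES(y(\hat x))\le V\,\mathbb E\max_\tau\rho_\tau\le0.01\,V. \tag{20}$$

By (18)–(20), the expected suboptimality, averaged over $\zeta$, is at least $0.98\,\lambda V/40$. It is therefore at least this large for some $P_\zeta$.

Finally, approximate each of the finitely many mappings $F(\xi,\cdot)$ uniformly on $K$ by a polynomial. This changes $r$ and $\psi$ by arbitrarily small amounts, uniformly in $\xi$ and on $K$. We can thus retain the lower bound $\lambda V/50$ for every procedure. Lemma 5.2 completes the proof. □

Theorems 4.4 and 5.3 together determine the minimax error.

**5.4 Corollary** *Fix $K$, $B$, $\alpha$ and $\lambda$. Take suprema over all models satisfying Assumption 3.1 in which $G$ does not depend on $\xi$, and let $x^\nu$ be a measurable global minimizer of (2). For every $\nu\ge1$,*

$$c\lambda\Gamma_\nu(K)\le\inf_{\hat x}\sup\mathbb E\big[\varphi(\hat x)-\min_D\varphi\big]\le\sup\mathbb E\big[\varphi(x^\nu)-\min_D\varphi\big]\le2\sup\mathbb E[E_\nu]\le C\lambda\Gamma_\nu(K),$$

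*where the infimum is over all procedures.*

**5.5 Remark** *The corollary is a worst-case statement. The hard instances depend on $\nu$ and need not be monotone, so it does not exclude faster rates for the strongly convex problems of [4, Theorem 4.3]. The upper bound on suboptimality concerns global minimizers of (2), whereas a local method may return only a stationary point. The universal constants have not been optimized.*
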